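\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\EX}{\mathbf{E}}
\newcommand{\PR}{\mathbf{P}}
\newcommand{\GI}{\mathsf{GI}}
\newcommand{\Mq}{\mathsf{M}}
\DeclareMathOperator{\Tr}{Tr}

\title{Two Qubits at a Time: An Elementary Proof of the Erasure Capacity Formula for Stable GI/GI/1 Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the channel in which qubits pass through a single server queue, and a qubit that spends time $W$ there is erased with probability $p(W)$. Chatterjee, Jagannathan and Mandayam showed that its capacity is $\lambda\log|\mathcal X|\,\EX_\pi[1-p(W)]$ bits/sec, where $\lambda$ is the arrival rate, $\mathcal X$ is the finite input alphabet and $\pi$ is the limiting law of the waiting time. We give a short proof from first principles. It holds for every measurable $p$ and every initially empty first-in first-out $\GI/\GI/1$ queue whose arrival rate is below its service rate, whether or not the receiver sees the arrival and departure times. The memory of the queue is handled by one inequality for a pair of qubits, and the rest is classical counting. No entropy, general capacity formula, ergodic theorem for dependent sequences or renewal theory is used. The deepest tool is the strong law of large numbers for i.i.d.\ variables. The same argument gives the strong converse.
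\end{abstract}

\section{Introduction}
\label{sec:intro}
A qubit held in a buffer decays while it waits for the processor. Feeding the buffer faster therefore has two opposing effects: more qubits come out each second, and each of them is less likely to be intact. Chatterjee, Jagannathan and Mandayam~\cite{CJM} quantified this tradeoff for erasures. Their main result, on which their optimization of arrival rates and service laws for erasures rests, is the capacity formula~\cite[Theorem~1]{CJM}
\begin{equation}
C=\lambda\,\log|\mathcal X|\;\EX_\pi[1-p(W)]\quad\text{bits/sec}.
\label{eq:main}
\end{equation}

The formula says that every surviving symbol is worth $\log|\mathcal X|$ bits. What stands in the way of a proof is that the erasures are neither independent nor stationary. One long service delays many qubits, and the queue starts out of equilibrium. The question in this paper is how much one has to know about this dependence. We show that it is enough to look at two qubits at a time. If $j-i$ is large, then deleting the first $i$ qubits is unlikely to change the waiting time of qubit $j$ at all, and after the deletion the fate of qubit $j$ is independent of that of qubit $i$.

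\subsection{Related Literature}
The proof in~\cite{CJM} starts from the general capacity formula of Verd\'u and Han~\cite{VH}. It bounds the inf-information rate by spectral entropy rates, and evaluates these using the ergodicity of the queue, which is quoted from $\GI/\GI/1$ stability theory. The sequel~\cite{MJC} extends the converse to entangled inputs and joint measurements, using the Hayashi--Nagaoka formula~\cite{HN}, additivity of the Holevo information, and again ergodicity. Mandalapu \emph{et al.}~\cite{MJCT} obtain achievability in another way, by interleaving good codes for the memoryless erasure channel. They too exploit the near independence of distant symbols. They establish it through exponential tail bounds on busy periods, for $\Mq/\Mq/1$ and other light-tailed queues.

It is well known that the capacity of a channel with stationary ergodic erasures depends only on the erasure rate~\cite{DG,VW}. The two counting bounds that we use are also known. Random coding for erasures goes back to Elias~\cite{Elias}, and finite blocklength bounds of this type appear in~\cite[Theorems~37 and~38]{PPV}. Wilde~\cite[Corollary~4.3]{Wilde} proves the converse bound for correlated erasures, even with quantum codes and classical feedback.

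The shortest earlier route to~\eqref{eq:main} that we know of is thus to combine these bounds with an ergodic theorem for the queue. That theorem then carries the difficulty. One standard proof of it builds a stationary version of the queue~\cite{Loynes}, couples it to the given one, and applies Birkhoff's theorem. The other cuts the queue into busy cycles, shows that they are i.i.d.\ with finite mean, and applies renewal theory~\cite{Asmussen}.

\subsection{Contributions}
We give a complete proof of~\eqref{eq:main} that needs neither the information spectrum nor either of these two theories. Their place is taken by direct counting and by the two-qubit inequality~\eqref{eq:pair}. The inequality comes from Lindley's time reversal~\cite{Lindley} and the familiar device of approximating a function of a sequence by a function of a finite window~\cite[Sec.~21]{Billingsley}. We claim none of these ingredients as new. Our contribution is the observation that they suffice, and the short proof that results.

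The proof quotes only the i.i.d.\ strong law, Fatou's lemma and Chebyshev's inequality. In particular, we prove the existence of $\pi$ and the conversion from channel uses to seconds. No generality is lost relative to~\cite[Theorem~1]{CJM}: the function $p$ need not be monotone or continuous, service times need only a finite mean, and the Poisson arrivals of~\cite{CJM} may be replaced by renewal arrivals.

\section{System Model}
\label{sec:model}
We use the model of~\cite{CJM}, with general interarrival times. Logarithms are to base $2$, and $X^n$ stands for $(X_1,\dots,X_n)$.

\subsection{Queuing Discipline}
The interarrival times $\tau_1,\tau_2,\dots$ and the service times $S_1,S_2,\dots$ are two independent i.i.d.\ sequences of nonnegative random variables. Their means are $1/\lambda$ and $1/\mu$, where $0<\lambda<\mu$. The queue starts empty and serves qubits in order of arrival. With $A_0=D_0=0$, the arrival and departure times of qubit $j$ are
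\begin{equation}
A_j=A_{j-1}+\tau_j,\qquad D_j=\max(D_{j-1},A_j)+S_j,
\label{eq:queue}
\end{equation}
and its waiting time is $W_j=D_j-A_j$.

\subsection{Error Model}
Let $q=|\mathcal X|\ge2$. Each symbol $X_j\in\mathcal X$ is sent as one of $q$ fixed orthogonal states of a $q$-dimensional system, which we call a qubit for any $q$. The state either arrives intact or is replaced by an orthogonal flag $|?\rangle$. The receiver measures it and obtains $Y_j=X_j$ or $Y_j={?}$ accordingly.

Given the arrival and departure times, erasures occur independently with probabilities $p(W_j)$, where $p:[0,\infty)\to[0,1]$ is a Borel function. To realize this, take i.i.d.\ uniform variables $U_j$ on $(0,1)$, independent of the queue, and put
\[
Z_j=\mathbf 1\{U_j>p(W_j)\},\qquad K_n=Z_1+\dots+Z_n .
\]
Qubit $j$ survives exactly when $Z_j=1$, so $K_n$ counts the survivors. No information is encoded in the timing: the variables $(\tau_j,S_j,U_j)_{j\ge1}$ are independent of the message.

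\section{Capacity of Queue-channel}
\label{sec:capacity}
We first define the capacity, and then prove the two facts about the queue on which it depends.

\subsection{Definitions}
\begin{definition}
An $(n,L,T)$ code assigns a word of $\mathcal X^n$ to each of $L$ equally likely messages, and satisfies $\EX[D_n]<T$. Its decoder is a function of $(Y^n,A^n,D^n)$ if the receiver knows the arrival and departure times, and of $Y^n$ otherwise. Its rate is $(\log L)/T$ bits/sec.
\end{definition}

\begin{definition}
A number $R$ is achievable if there is a sequence of codes of rate at least $R$ whose lengths $n$ tend to infinity and whose average error probabilities tend to zero.\footnote{This is the usual asymptotic convention. It is implicit in~\cite{CJM}, where capacity is computed by the formula of~\cite{VH}.} The capacity is the supremum of the achievable numbers.
\end{definition}

\subsection{Survivors and Transmission Time}
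\begin{proposition}
\label{prop:queue}
In the model of Sec.~\ref{sec:model}, $W_j$ has a limiting distribution $\pi$. With $\theta=\EX_\pi[1-p(W)]$,
\[
\frac{K_n}{n}\to\theta\ \text{ in probability},\qquad
\frac{\EX[D_n]}{n}\to\frac1\lambda .
\]
\end{proposition}

For the proof, define for $0\le i<j$ and $m\ge1$
\begin{align}
W_{i,j}&=\max_{i<k\le j}\,\bigl(S_k+\dots+S_j-(A_j-A_k)\bigr),\label{eq:window}\\
V_m&=\max_{1\le \ell\le m}\,\bigl(S_1+\dots+S_\ell-A_{\ell-1}\bigr).\label{eq:walk}
\end{align}
Unrolling~\eqref{eq:queue} gives $D_j=\max_{1\le k\le j}(A_k+S_k+\dots+S_j)$, so $W_j=W_{0,j}$. Likewise, $W_{i,j}$ is the time that qubit $j$ would wait if the first $i$ qubits were deleted. The next lemma is Lindley's reversal argument, applied to both waiting times at once.

\begin{lemma}
\label{lem:reverse}
The pair $(W_{i,j},W_j)$ has the same law as $(V_{j-i},V_j)$. Almost surely, the nondecreasing sequence $V_m$ equals a finite limit $V$ for all large $m$.
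\end{lemma}
\begin{IEEEproof}
The term $k=j-\ell+1$ in~\eqref{eq:window} is the sum of the last $\ell$ of $S_1,\dots,S_j$ minus the sum of the last $\ell-1$ of $\tau_1,\dots,\tau_j$. Reversing the order of the i.i.d.\ pairs $(\tau_1,S_1),\dots,(\tau_j,S_j)$ preserves their joint law, and turns this term into the $\ell$th term of~\eqref{eq:walk}, for all $\ell\le j$ simultaneously. This proves the first claim.

By the strong law, the $\ell$th term of~\eqref{eq:walk} divided by $\ell$ tends almost surely to $1/\mu-1/\lambda<0$. So the terms tend to $-\infty$, and their supremum is attained.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:queue}]
By the lemma,
\[
\delta_m:=\PR(V_m\ne V)\to0 .
\]
Since $W_j$ is distributed as $V_j$, its law converges to the law $\pi$ of $V$.

\emph{Survivors.} Fix $1\le i<j$ and let $Z'=\mathbf 1\{U_j>p(W_{i,j})\}$. This variable depends only on the triples $(\tau_k,S_k,U_k)$ with $k>i$, and $Z_i$ depends only on those with $k\le i$. Hence they are independent. By the lemma, and because $V_{j-i}\le V_j\le V$,
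\begin{align*}
\PR(Z'\ne Z_j)&\le\PR(V_{j-i}\ne V_j)\le\delta_{j-i},\\
|\EX[Z']-\theta|&=\bigl|\EX[p(V)-p(V_{j-i})]\bigr|\le\delta_{j-i}.
\end{align*}
As $|Z_i-\theta|\le1$, it follows that
\begin{align}
&\EX[(Z_i-\theta)(Z_j-\theta)]\nonumber\\
&\quad=\EX[(Z_i-\theta)(Z_j-Z')]+\EX[Z_i-\theta]\,\EX[Z'-\theta]\nonumber\\
&\quad\le2\delta_{j-i}.\label{eq:pair}
\end{align}
Summing over pairs, and bounding each diagonal term by $1$, we get
\[
\EX\Bigl[\Bigl(\frac{K_n}{n}-\theta\Bigr)^2\Bigr]
\le\frac1n+\frac4n\sum_{m=1}^{n-1}\delta_m\to0 .
\]
Chebyshev's inequality gives the first limit.

\emph{Time.} The variables $(S_1+\dots+S_n-V_n)/n$ are nonnegative and tend almost surely to $1/\mu$. Fatou's lemma gives $1/\mu\le1/\mu-\limsup_n\EX[V_n]/n$. Since $V_n\ge0$, this means $\EX[V_n]=o(n)$. Finally, $\EX[D_n]=\EX[A_n]+\EX[W_n]=n/\lambda+\EX[V_n]$.
\end{IEEEproof}

\subsection{Remarks}
The function $p$ needs no regularity because $W_{i,j}$ and $W_j$ are \emph{equal} with high probability. No second moments are needed because the speed at which $\delta_m$ vanishes plays no role. The proof even allows $\EX_\pi[W]=\infty$.

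If decoherence acts only before service begins, so that the erasure probability is $p(W_j-S_j)$, the same proof applies. The reversal sends $S_j$ to $S_1$, and $\pi$ becomes the law of $V-S_1$.

The empty start is also inessential. An initial backlog $D_0=B\ge0$ of finite mean, independent of everything else, replaces $D_j$ by $\max(D_j,B+S_1+\dots+S_j)$. This adds at most $B$ to $D_j$. It changes only finitely many $W_j$, because almost surely $B+S_1+\dots+S_j<A_j$ for large $j$. So Proposition~\ref{prop:queue} still holds.

\section{Erasure Channels}
\label{sec:erasure}
We can now prove~\cite[Theorem~1]{CJM}, together with its strong converse.

\begin{theorem}
\label{thm:main}
For the erasure queue-channel of Sec.~\ref{sec:model} (a first-in first-out $\GI/\GI/1$ queue with $\lambda<\mu$, and any Borel $p$), the capacity equals
\[
\lambda\,\log|\mathcal X|\;\EX_\pi[1-p(W)]\quad\text{bits/sec},
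\]
both when the receiver knows the arrival and departure times and when it does not. At any fixed larger rate, the error probability tends to $1$ as $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Both directions compare the number $L$ of messages with the number $q^{K_n}$ of words on the surviving positions. We give the receiver the times in the converse and withhold them in the construction, which settles both cases. Fix $R>0$ and put $r=R/(\lambda\log q)$. The claimed threshold is $r=\theta$.

\emph{Converse.} Take any code and condition on $(\tau^n,S^n,U^n)$. The message is still uniform, while the times and the erased positions are now fixed. The decoder has at most $q^{K_n}$ possible inputs, so it recovers at most $q^{K_n}$ of the messages. Thus
\begin{equation}
\PR(\text{correct})\le\EX\bigl[\min(1,\,q^{K_n}/L)\bigr].
\label{eq:converse}
\end{equation}
If the rate is at least $R$, then $T>\EX[D_n]\ge n/\lambda$ gives $L\ge2^{RT}\ge q^{rn}$. For $r>\theta$, Proposition~\ref{prop:queue} shows that $q^{K_n}/L\to0$ in probability. The minimum in~\eqref{eq:converse} is bounded, so its mean tends to $0$.

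\emph{Achievability.} Draw $L$ codewords independently and uniformly from $\mathcal X^n$. Decode to the first codeword that agrees with $Y^n$ in all unerased positions. The transmitted codeword always agrees. Given the message, its codeword and the erasure pattern, each other codeword agrees with probability $q^{-K_n}$. By the union bound,
\begin{equation}
\PR(\text{error})\le\EX\bigl[\min(1,\,L/q^{K_n})\bigr]
\label{eq:achieve}
\end{equation}
on average over the codebook, and hence for some fixed codebook. Take $T=\EX[D_n]+1$ and $L=\lceil2^{RT}\rceil$. The rate is at least $R$, and $L=q^{rn+o(n)}$ by Proposition~\ref{prop:queue}. For $r<\theta$, the proposition also gives $L/q^{K_n}\to0$ in probability, so the bound~\eqref{eq:achieve} tends to $0$.

Rate $0$ is achieved with a single message, so the capacity is $\lambda\theta\log q$ in all cases, including $\theta=0$.
\end{IEEEproof}

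If we count dimensions in place of words, as in~\cite{Nayak,Wilde}, the restriction to orthogonal product states disappears. For the queues considered here, this recovers~\cite[Theorem~2]{MJC} without any additivity theorem.

\begin{corollary}
Theorem~\ref{thm:main} remains true if the messages may be encoded in arbitrary states of the $n$ qubits and decoded by arbitrary joint measurements, with no entanglement shared in advance.
\end{corollary}
\begin{IEEEproof}
Only~\eqref{eq:converse} has to be checked. Condition on $(\tau^n,S^n,U^n)$ as before. Every erased position holds $|?\rangle$, so the output states $\sigma_1,\dots,\sigma_L$ are supported on one subspace of dimension $q^{K_n}$. If $\Pi$ is the projector onto it, then $\sigma_a\le\Pi$ for each message $a$. Any measurement $\{\Lambda_a\}$ therefore satisfies
\[
\sum_{a}\Tr(\Lambda_a\sigma_a)\le\sum_a\Tr(\Lambda_a\Pi)=q^{K_n}.
\]
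So the conditional probability of correct decoding is at most $\min(1,q^{K_n}/L)$.
\end{IEEEproof}

\section{Concluding Remarks and Future Work}
The capacity of the erasure queue-channel depends on the queue through two quantities only: the fraction of qubits that survive and the mean time per qubit. For a stable first-in first-out $\GI/\GI/1$ queue, both are controlled by the fact that a random walk with negative drift attains its maximum.

The proof of Theorem~\ref{thm:main} carries over to any queue, independent of the message and with identifiable symbol positions, for which the two limits of Proposition~\ref{prop:queue} hold. It would be useful to have equally direct versions of~\eqref{eq:pair} for several servers and for networks. We have not treated the random bijective channels of~\cite{CJM}. Errors there are not flagged, so counting survivors does not determine the capacity.

\begin{thebibliography}{99}

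\bibitem{CJM}
A.~Chatterjee, K.~Jagannathan, and P.~Mandayam, ``Qubits through queues: The capacity of channels with waiting time dependent errors,'' arXiv:1804.00906, 2018.

\bibitem{VH}
S.~Verd\'u and T.~S. Han, ``A general formula for channel capacity,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp.~1147--1157, 1994.

\bibitem{MJC}
P.~Mandayam, K.~Jagannathan, and A.~Chatterjee, ``The classical capacity of additive quantum queue-channels,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, no.~2, pp.~432--444, 2020; arXiv:1906.01356.

\bibitem{HN}
M.~Hayashi and H.~Nagaoka, ``General formulas for capacity of classical-quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, pp.~1753--1768, 2003.

\bibitem{MJCT}
J.~Mandalapu, K.~Jagannathan, A.~Chatterjee, and A.~Thangaraj, ``Capacity achieving codes for an erasure queue-channel,'' arXiv:2305.04155, 2023.

\bibitem{DG}
S.~N. Diggavi and M.~Grossglauser, ``On information transmission over a finite buffer channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~3, pp.~1226--1237, 2006.

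\bibitem{VW}
S.~Verd\'u and T.~Weissman, ``The information lost in erasures,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~11, pp.~5030--5058, 2008.

\bibitem{Elias}
P.~Elias, ``Coding for two noisy channels,'' in \emph{Proc. Third London Symp. Information Theory}, 1955.

\bibitem{PPV}
Y.~Polyanskiy, H.~V. Poor, and S.~Verd\'u, ``Channel coding rate in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2307--2359, 2010.

\bibitem{Wilde}
M.~M. Wilde, ``Finite-blocklength classical communication over the quantum erasure channel with and without classical feedback,'' arXiv:2610.00440, 2026.

\bibitem{Loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, pp.~497--520, 1962.

\bibitem{Asmussen}
S.~Asmussen, \emph{Applied Probability and Queues}, 2nd~ed. Springer, 2003.

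\bibitem{Lindley}
D.~V. Lindley, ``The theory of queues with a single server,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~48, pp.~277--289, 1952.

\bibitem{Billingsley}
P.~Billingsley, \emph{Convergence of Probability Measures}. Wiley, 1968.

\bibitem{Nayak}
A.~Nayak, ``Optimal lower bounds for quantum automata and random access codes,'' in \emph{Proc. 40th IEEE Symp. Foundations of Computer Science}, 1999.

\end{thebibliography}

\end{document}
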